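# The Constrained Minimum Weighted Sum of Job Completion Times Problem: Inapproximability, and Approximation Schemes for Short Jobs or a Relaxed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs on a single machine carry two sets of weights. The weighted sum of completion times is to be minimized under the first set, and must stay within a budget under the second. Levin and Woeginger stated a polynomial time approximation scheme for this problem. We show that no such scheme exists unless P = NP: for $n$ jobs and any constant $c$, even the ratio $2^{n^c}$ is NP-hard to achieve. We then prove two replacements. If the budget may be exceeded by a factor $1+\varepsilon$, a $(1+\varepsilon)$-approximation can be found in time $2^{O(\varepsilon^{-1/2}\log^{3/2}(2/\varepsilon))}$ times a fixed polynomial. If the budget is hard and the processing times are polynomially bounded, there is a quasi-polynomial time approximation scheme. We also prove strong NP-hardness, so neither scheme can be made fully polynomial unless P = NP.

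## 1 Introduction

A single machine has to process jobs $1,\dots,n$. Job $j$ comes with three positive integers: its length $p_j$ and its weights $w_j$ and $u_j$. A schedule is a permutation $\pi$ of the jobs, and $C_j^\pi$ is the time at which it finishes job $j$. Write $i\preceq_\pi j$ if $i=j$ or $i$ runs before $j$. The cost of $\pi$ under a weight vector $v$ is

$$v(\pi)=\sum_j v_jC_j^\pi=\sum_{i\preceq_\pi j}p_iv_j .$$

Given an integer budget $U$, problem CWSCT is

$$\text{minimize } w(\pi)\quad\text{subject to}\quad u(\pi)\le U,\quad \pi\in S_n. \tag{1}$$

Smith's rule [15] decides feasibility, so we consider only feasible instances. We write OPT for the optimal value, $P$ for the total length of the jobs, and $|I|$ for the input size. For a job set $A$, the totals over $A$ are $p_A$, $w_A$ and $u_A$.

**Our Results.** The main theorem of Levin & Woeginger [12] asserts that CWSCT has a polynomial time approximation scheme (PTAS). This statement cannot be strengthened as it stands, because it implies P = NP. In Section 2 we prove that CWSCT is NP-hard to approximate within $2^{n^c}$ for every constant $c$, and we identify the step of the earlier proof that fails. In Section 3 we strengthen the ordinary NP-hardness proved in [12] to strong NP-hardness.

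We then give two approximation schemes. Both return a schedule with $w$-cost at most $(1+\varepsilon)\mathrm{OPT}$ in time

$$2^{O(L^2+L^{3/2}/\sqrt{\varepsilon})}\,|I|^{O(1)}. \tag{2}$$

- In Section 4 the budget is respected, and $L=\log(2P)$. This time is quasi-polynomial when the lengths are polynomially bounded. The weights are unrestricted.
- In Section 5 the instance is arbitrary, the budget may be exceeded by a factor $1+\delta$, and $L=\log(2/(\varepsilon\delta))$. For $\delta=\varepsilon$ this is an efficient scheme whose dependence on $1/\varepsilon$ is subexponential. In comparison, the algorithm of [12] enumerates $n^{\Theta(1/\varepsilon)}$ guesses.

Under the Exponential Time Hypothesis (ETH) [10], the exponent in (2) cannot be reduced to $o(L/\log L)$ for fixed $\varepsilon$. We leave open the gap between this bound and $L^2$. In particular, we do not know whether there is a PTAS for a hard budget and polynomially bounded lengths.

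**Known Results.** The closest work is [12], which builds on the Lagrangian method of Ravi & Goemans [13] for constrained spanning trees. Their idea of walking between Lagrangian optima by single exchanges reappears in our Lemma 6. Agnetis, Mirchandani, Pacciarelli & Pacifici [1] prove ordinary NP-hardness for two agents with disjoint job sets and total completion time objectives. The general method of Halffmann, Ruzika, Thielen & Willems [7], combined with Smith's rule, approximates the two criteria within factors $1+2\varepsilon$ and $1+2/\varepsilon$. Gilenson, Naseraldin & Yedidsion [6] give a PTAS for the Pareto set of a related problem with unit weights and two scenarios for the lengths.

Ambühl, Mastrolilli, Mutsanas & Svensson [3] prove that minimizing weighted completion time under interval order precedence constraints is NP-hard. From them we take the device of making lengths and weights exponential in the endpoints of intervals. Rounding Smith ratios and grouping jobs by ratio go back to Skutella & Woeginger [14]; see also Epstein & Levin [4]. Our dynamic programs use load vectors in the style of Lawler & Moore [11], the insertion encoding of permutations [2], and standard trimming [9, 16]. Section 6 collects the facts we need about Smith's rule and trimming.

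## 2 Inapproximability

Both of our reductions use the fact that

$$Q=\sum_{i\preceq_\pi j}p_ip_j=\tfrac12\Big(P^2+\sum_jp_j^2\Big)$$

does not depend on $\pi$. Consequently, for any numbers $d$ and $T$:

$$\text{if } u_j=dp_j-w_j \text{ for all } j \text{ and } U=dQ-T,\text{ then } \pi \text{ is feasible iff } w(\pi)\ge T. \tag{3}$$

We reduce from the NP-complete problem Max Cut [5]. We are given a graph $G$ with vertices $1,\dots,\nu$ and $\mu\ge1$ edges, and a positive integer $\kappa\le\mu$. The question is whether some cut has at least $\kappa$ edges.

We first build a family of intervals. Let $M=2\nu+2\mu+1$, and name the integers $1,\dots,M-1$ from left to right as follows. For $v=1,\dots,\nu$ in turn, take two points $l_v<r_v$, followed by two points $m_e,m'_e$ for every edge $e=\{v,v'\}$ with $v<v'$. Every vertex $v$ receives the interval $[l_v,r_v]$. Every edge $e=\{v,v'\}$ with $v<v'$ receives its own six intervals

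$$[r_v,m_e],\quad [m_e,l_{v'}],\qquad [r_v,m'_e],\quad [m'_e,l_{v'}],\qquad [0,l_v],\qquad [r_{v'},M].$$

Counting copies, this gives $n=\nu+6\mu$ intervals $[a_j,b_j]$, all with $a_j<b_j$. An ordered pair $(i,j)$ is a *contact* if $b_i=a_j$. The *score* of a labeling $x\in\{0,1\}^n$ is the number of contacts $(i,j)$ with $x_i=1$ and $x_j=0$.

**Lemma 1.** *The maximum score is $3\mu$ plus the size of a maximum cut of $G$.*

*Proof.* Fix the labels $x_v$ of the vertex intervals. An edge $\{v,v'\}$ with $v<v'$ creates eight contacts:

- two paths of three contacts each, leading from $[l_v,r_v]$ to $[l_{v'},r_{v'}]$;
- one contact from $[0,l_v]$ to $[l_v,r_v]$;
- one contact from $[l_{v'},r_{v'}]$ to $[r_{v'},M]$.

There are no other contacts, so the intervals of different edges can be labeled independently.

On each path the middle contact can always be made to score, and two consecutive contacts never both score. The best contribution of a path is therefore $2$ if $(x_v,x_{v'})=(1,0)$, and $1$ otherwise. The best contributions of the last two contacts are $1-x_v$ and $x_{v'}$. The total for the edge is $4$ if $x_v\ne x_{v'}$, and $3$ if $x_v=x_{v'}$. ∎

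Each interval will become a job. Call a schedule $\pi$ *proper* if $i\preceq_\pi j$ implies $a_i\le b_j$. Call a contact $(i,j)$ *reversed* if $j$ runs before $i$.

**Lemma 2.** *The maximum number of reversed contacts in a proper schedule equals the maximum score.*

*Proof.* Given a proper schedule, let $x_i=1$ exactly when some contact $(i,j)$ is reversed. Suppose that $(i,j)$ is reversed and $x_j=1$. Then some contact $(j,h)$ is reversed as well. So $h$ runs before $i$, although $a_h=b_j>a_j=b_i$. This contradicts properness. Hence every reversed contact scores.

Conversely, given a labeling, assign to $j$ the key $a_j$ if $x_j=0$ and the key $b_j$ if $x_j=1$. Sort the jobs by increasing key, placing label $0$ first among equal keys. Every key lies in its interval, so the schedule is proper. The two members of a scoring contact have equal keys, and the tie-breaking rule reverses that contact. ∎

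Now let $\rho\ge1$ be an integer and put $k=\rho n^2+1$. Define

$$p_j=k^{a_j},\qquad w_j=k^{M-b_j},\qquad u_j=k^Mp_j-w_j .$$

These are positive integers, since $1\le b_j\le M$. Let $T=(3\mu+\kappa)k^M$ and $U=k^MQ-T$. By (3), a schedule is feasible if and only if $w(\pi)\ge T$. Moreover,

$$w(\pi)=k^M\sum_{i\preceq_\pi j}k^{a_i-b_j}. \tag{4}$$

If $\pi$ is not proper, then some term of the sum is at least $k$, so $w(\pi)\ge k^{M+1}>T$. Such a schedule is obtained by running the job of vertex 2 before that of vertex 1. In particular, the instance is feasible.

If $\pi$ is proper and has $g$ reversed contacts, then exactly $g$ terms of the sum equal $1$, and all others are at most $1/k$. There are at most $n^2<k$ terms. Therefore

$$gk^M\le w(\pi)<(g+1)k^M\qquad\text{and}\qquad w(\pi)\le n^2k^M .$$

Thus a proper schedule is feasible if and only if $g\ge3\mu+\kappa$. Lemmas 1 and 2 now give a gap:

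- If $G$ has a cut with at least $\kappa$ edges, then $\mathrm{OPT}\le n^2k^M$.
- Otherwise no proper schedule is feasible, and $\mathrm{OPT}\ge k^{M+1}>\rho\, n^2k^M$.

A $\rho$-approximation algorithm distinguishes these cases. All numbers have $O(n\log(\rho n))$ bits, so the reduction is polynomial even for $\rho=2^{\lceil n^c\rceil}$.

For constant $\rho$, both $\log P$ and $\log U$ are $O(n\log n)$. By integrality, allowing a budget violation $\delta=1/(U+1)$ changes nothing. Under ETH, Max Cut has no $2^{o(\nu+\mu)}$ time algorithm, by the sparsification lemma [10] and the standard linear-size reductions. We have proved the following.

**Theorem 1.** *For every constant $c$, it is NP-hard to approximate CWSCT within a factor $2^{n^c}$. In particular, CWSCT has no PTAS unless P = NP.*

*Under ETH, no constant ratio can be achieved in time $2^{o(L/\log L)}|I|^{O(1)}$. This holds both for a hard budget with $L=\log P$, and for a permitted budget $(1+\delta)U$ with $L=\log(1/\delta)$.*

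The gap in the earlier argument is in Lemma 4 of the conference version of [12]. There the cost of swapping two single jobs is bounded on the ground that they do not form an *active* critical pair. They may, however, form a critical pair that is inactive in the optimal schedule, and the Lagrangian relaxation does not keep all such pairs in order. In our instances all Lagrangian Smith ratios coincide at multiplier $1$. The relaxation is then indifferent to swapping two jobs outside the guessed chain, even if their intervals are disjoint and the swap adds about $k^{M+1}$ or more to the $w$-cost.

## 3 Strong NP-hardness

We reduce from Set Splitting, which is NP-complete even for sets of size at most three [5]. We are given $\mu\ge1$ nonempty subsets $e\subseteq\{1,\dots,\nu\}$ with $|e|\le3$. A *splitting* is a coloring of the elements with $0$ and $1$ in which every given set contains both colors.

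We begin with an auxiliary ordering problem. There are $2\nu$ *markers* $(t,b)$, where $1\le t\le\nu$ and $b\in\{0,1\}$. A *probe* is a function on the markers of the form $f(t,b)=\sum_{r=0}^6f_{b,r}t^r$ with integer coefficients. Put $H=\nu^6$ and $\Lambda=2\mu\nu H$, and let

$$h_e(t)=H-\prod_{s\in e}(t-s)^2 .$$

For $1\le t\le\nu$ we have $0<h_e(t)\le H$, with equality exactly when $t\in e$. We use two kinds of probes:

- a *separator* $g_i(t,b)=\Lambda(2t-2i-1)$ for each $i=1,\dots,\nu-1$;
- two *testers* $f_e^{\pm}(t,b)=\pm(-1)^bh_e(t)$ for each set $e$.

In a linear order of all markers and probes, every probe pays the sum of its values on the markers before it. Let $\Psi$ be the total payment, and put $\Psi_0=-2\Lambda\sum_{i<\nu}i^2-2\mu H$.

**Lemma 3.** *If a splitting exists, then some order has $\Psi=\Psi_0$. If some order has $\Psi\le\Psi_0$, then a splitting exists.*

*Proof.* Separator $g_i$ pays $-2\Lambda i^2$ if the markers before it are exactly those with $t\le i$. Otherwise it pays at least $\Lambda$ more. Every tester pays at least $-\nu H$. Hence $\Psi\le\Psi_0$ forces every separator to pay its minimum, and the markers are then sorted by $t$.

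Color $t$ with the value $b$ of the first of its two markers. The values of a tester on these two markers cancel. So a tester pays either $0$ or its value on the first marker of one pair, which is at least $-H$. Since $\Psi\le\Psi_0$, all testers pay exactly $-H$. For $f_e^+$ this requires an element of $e$ of color $1$, and for $f_e^-$ an element of $e$ of color $0$.

Conversely, given a splitting, sort the markers by $t$, and in each pair put first the marker that carries the color of $t$. Place $g_i$ between pairs $i$ and $i+1$. Place each tester of $e$ inside the pair of an element of $e$ with the required color. Then $\Psi=\Psi_0$. ∎

Next we encode markers and probes by the polynomials

$$X_{t,b}(z)=\sum_{r=0}^6t^rz^{15+r+7b},\qquad Y_f(z)=z^{14}+\sum_{b=0}^1\sum_{r=0}^6f_{b,r}\,z^{13-r-7b}.$$

The product $X_{t,b}Y_f$ has degree at most $42$, and its coefficient of $z^{28}$ is $f(t,b)$.

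Add one *extra marker* with polynomial $X=1$. Let $\|\cdot\|$ denote the sum of the absolute values of the coefficients, and put $E=(\sum_i\|X_i\|)(\sum_j\|Y_j\|)$. For every $s\in S=\{0,\dots,42\}\setminus\{28\}$, add $2E$ *fillers* with polynomial $Y=z^s$. From now on fillers count as probes. For an order $\pi$ of all these objects, define

$$\Phi_\pi=\sum_{\text{marker } i\text{ before probe } j}X_iY_j,\qquad\qquad \Phi^*=\Psi_0z^{28}+E\sum_{s\in S}z^s .$$

**Lemma 4.** *A splitting exists if and only if $\Phi_\pi=\Phi^*$ for some $\pi$.*

*Proof.* The extra marker contributes nothing to the coefficient of $z^{28}$, and the fillers contribute a nonnegative amount. So $\Phi_\pi=\Phi^*$ implies $\Psi\le\Psi_0$ for the induced order of the original objects.

Conversely, take an order with $\Psi=\Psi_0$ and put the extra marker in front. For $s\in S$, the coefficient $\varphi_s$ of $z^s$ now lies in $[-E,E]$. Insert $E-\varphi_s$ of the fillers $z^s$ directly behind the extra marker, and the remaining ones before it. This produces $\Phi^*$. ∎

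Let $E'$ be defined like $E$, but with the fillers included, and put $B=E'+E+|\Psi_0|+1$. The coefficients of all $Y_j$ and of $\Phi_\pi-\Phi^*$ have absolute value less than $B$. At $z=B$, a nonzero integer polynomial with this property has the sign of its leading coefficient. Hence $Y_j(B)>0$, and $\Phi_\pi(B)=\Phi^*(B)$ holds only if $\Phi_\pi=\Phi^*$.

Marker $i$ becomes a job with $p_i=X_i(B)$, $w_i=p_i$ and $u_i=2p_i$. Probe $j$ becomes a job with $p_j=Y_j(B)$, $w_j=2p_j$ and $u_j=p_j$. Then

$$w(\pi)=Q+Q'+\Phi_\pi(B),$$

where $Q'$ is the constant $Q$ computed for the probes alone. Put $T=Q+Q'+\Phi^*(B)$ and $U=3Q-T$, so that (3) applies with $d=3$.

Running all markers first gives $\Phi_\pi(B)\ge2E\sum_{s\in S}B^s\ge\Phi^*(B)$, so the instance is feasible. By (3) and Lemma 4, $\mathrm{OPT}\ge T$, with equality exactly when a splitting exists. The number of jobs and all numerical values are polynomial in $\nu+\mu$. Finally, an approximation with $\varepsilon=\delta=1/(T+U+1)$ decides whether $\mathrm{OPT}=T$. This proves our second theorem.

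**Theorem 2.** *CWSCT is strongly NP-hard, even if $(w_j,u_j)\in\{(p_j,2p_j),(2p_j,p_j)\}$ for all $j$. Unless P = NP, no algorithm polynomial in $|I|$ and $1/\varepsilon$ always finds a schedule with $w$-cost at most $(1+\varepsilon)\mathrm{OPT}$ and $u$-cost at most $(1+\varepsilon)U$, even for polynomially bounded data.*

## 4 The Approximation Scheme for a Hard Budget

Let $0<\varepsilon\le1$. Fix a schedule $\pi$ and put $\tau=\varepsilon\,w(\pi)$. A *segment* is a set of consecutive jobs of $\pi$. A *block* is a segment $J$ that is a single job or satisfies $p_Jw_J\le\tau$. The next two lemmas hold for arbitrary positive rational data.

**Lemma 5.** *Let $S$ be a segment, let $R\ge1$, and let $\ell=1+\lfloor\log_2R\rfloor$. Suppose that $p_S\le R\min_{j\in S}p_j$, or that the ratios $w_j/p_j$ in $S$ differ by a factor of at most $R$. Then $S$ can be cut into at most $2\ell+4\sqrt{\ell/\varepsilon}+1$ blocks.*

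*Proof.* Repeatedly cut off the shortest initial piece $A$ with $p_Aw_A>\tau$, as long as there is one. Suppose this gives $k$ pieces. Each piece consists of at most two blocks, namely its last job and the rest. What remains of $S$ is empty or a block. So there are at most $2k+1$ blocks.

Under the first hypothesis, divide the pieces into $\ell$ classes within which $p_A$ varies by a factor of at most $2$. Two pieces $A,A'$ of one class satisfy $p_Aw_{A'}\ge p_{A'}w_{A'}/2>\tau/2$. Under the second hypothesis, classify by $w_A/p_A$ instead. The same bound then follows from

$$(p_Aw_{A'})^2=(p_Aw_A)(p_{A'}w_{A'})\,\frac{w_{A'}/p_{A'}}{w_A/p_A}>\frac{\tau^2}{2}.$$

At least $(k^2/\ell-k)/2$ unordered pairs of pieces lie in a common class, and each such pair contributes at least $\tau/2$ to $w(\pi)$. Hence $k(k-\ell)\le4\ell/\varepsilon$, and so $k\le\ell+2\sqrt{\ell/\varepsilon}$. ∎

A *Smith order* for weights $v$ lists the jobs by non-increasing $v_j/p_j$. Lemma 11 in Section 6 constructs a sequence of at most $n^2$ *sweep orders*, which does not depend on $\pi$. It leads from a Smith order for $w$ to a Smith order for $u$ by adjacent transpositions. Any two consecutive members are Smith orders for $w+\lambda u$ with a common $\lambda>0$.

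**Lemma 6.** *Let $\pi$ be cut into blocks. For some sweep order, sorting every block by that order gives a schedule $\sigma$ with $u(\sigma)\le u(\pi)$ and $w(\sigma)\le(1+\varepsilon)w(\pi)$.*

*Proof.* Let $\sigma_0,\dots,\sigma_m$ be the schedules obtained from the successive sweep orders. Rearranging a block moves no job outside it. Therefore sorting all blocks by a Smith order for $v$ does not increase the $v$-cost. In particular, $w(\sigma_0)\le w(\pi)$ and $u(\sigma_m)\le u(\pi)$.

Let $k$ be the first index with $u(\sigma_k)\le u(\pi)$. If $k=0$, we are done. Otherwise, for some $\lambda>0$,

$$w(\sigma_{k-1})+\lambda u(\sigma_{k-1})\le w(\pi)+\lambda u(\pi).$$

Since $u(\sigma_{k-1})>u(\pi)$, this gives $w(\sigma_{k-1})<w(\pi)$. Schedule $\sigma_k$ arises from $\sigma_{k-1}$ by swapping two adjacent jobs of one block $J$. As $J$ is not a single job, the swap raises the $w$-cost by at most $p_Jw_J\le\tau$. ∎

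Apply both lemmas to an optimal schedule, with $R=P$. We obtain a feasible schedule of cost at most $(1+\varepsilon)\mathrm{OPT}$ that consists of $K=O(L+\sqrt{L/\varepsilon})$ blocks, where $L=\log(2P)$. All blocks are sorted by the same sweep order. We enumerate this order and the block lengths $P_1,\dots,P_K$, which are nonnegative integers with sum $P$.

For each choice, number the jobs in the sweep order and build an acyclic network. A node $(j;q_1,\dots,q_K)$ with $0\le q_t\le P_t$ records the loads of the blocks after $j$ jobs have been assigned. An arc appends job $j+1$ to a block $t$ in which it fits. The job then completes at time

$$C=P_1+\dots+P_{t-1}+q_t+p_{j+1},$$

and the arc has cost $w_{j+1}C$ and consumption $u_{j+1}C$. The paths from $(0;0,\dots,0)$ to $(n;P_1,\dots,P_K)$ correspond to the schedules of the chosen form. The cost and consumption of a path are the $w$-cost and $u$-cost of its schedule.

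Hassin's algorithm [8] takes an acyclic network with positive integer costs and consumptions. Among the source–sink paths of consumption at most $U$, if there are any, it finds one within a factor $1+\varepsilon$ of the cheapest. Its running time is polynomial in the input size and $1/\varepsilon$. We run it on every network and keep the best result, which has ratio at most $(1+\varepsilon)^2$. The number and size of the networks are bounded by $(P+1)^{O(K)}|I|^{O(1)}$. Rescaling $\varepsilon$ gives the following.

**Theorem 3.** *For $0<\varepsilon\le1$, a schedule with $u$-cost at most $U$ and $w$-cost at most $(1+\varepsilon)\mathrm{OPT}$ can be computed in time $2^{O(L^2+L^{3/2}/\sqrt\varepsilon)}|I|^{O(1)}$, where $L=\log(2P)$. For polynomially bounded lengths this is a quasi-polynomial time approximation scheme.*

## 5 The Efficient Approximation Scheme for a Relaxed Budget

Let $0<\varepsilon,\delta\le1$. Put $\gamma=1/\lceil c_0/\min(\varepsilon,\delta)\rceil$ for a sufficiently large absolute constant $c_0$, and put $\Gamma=4/\gamma^2$. Then $\log\Gamma=\Theta(L)$ for $L=\log(2/(\varepsilon\delta))$. We split the instance into groups of $\mathrm{poly}(1/\gamma)$ jobs, treat each group by dynamic programming, and combine the results.

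**Balancing the weights.** Guess the power of two $V$ with $\mathrm{OPT}\le V<2\,\mathrm{OPT}$. There are polynomially many candidates. Round the numbers

$$\frac1{p_j}\Big(\frac{w_j}V+\gamma\frac{u_j}U\Big)\qquad\text{and}\qquad\frac1{p_j}\Big(\frac{u_j}U+\gamma\frac{w_j}V\Big)$$

up to integer powers of $1+\gamma$, and call the results $x_j$ and $y_j$. The new weights are $\bar w_j=x_jp_j$ and $\bar u_j=y_jp_j$. For every schedule $\sigma$, and for an optimal schedule $\pi^*$ of (1), we have

$$w(\sigma)\le V\bar w(\sigma),\qquad u(\sigma)\le U\bar u(\sigma), \tag{5}$$

$$V\bar w(\pi^*)\le(1+\gamma)(1+2\gamma)\mathrm{OPT},\qquad \bar u(\pi^*)\le(1+\gamma)^2. \tag{6}$$

For a nonempty job set $A$, write $x_A=\bar w_A/p_A$ and $y_A=\bar u_A/p_A$. The quotient $x_A/y_A$ lies in $[\gamma/2,2/\gamma]$, because this is true for single jobs. Hence

$$\text{if } x_{A'}\le x_A \text{ or } y_{A'}\le y_A,\quad\text{then}\quad x_{A'}\le\Gamma x_A \text{ and } y_{A'}\le\Gamma y_A. \tag{7}$$

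All later modifications preserve the ratios of the jobs, so (7) and the next lemma remain valid. Pareto optimality refers to $\bar w$ and $\bar u$. Every schedule can be replaced by a Pareto optimal one without increasing either cost.

**Lemma 7.** *If $j$ runs before $i$ in a Pareto optimal schedule, then $x_i\le\Gamma^2x_j$ and $y_i\le\Gamma^2y_j$.*

*Proof.* Let a segment $A$ be directly followed by a segment $A'$. Exchanging them changes the two costs by $p_Ap_{A'}(x_A-x_{A'})$ and $p_Ap_{A'}(y_A-y_{A'})$. These changes are not both negative, so the conclusion of (7) holds. If $j$ and $i$ are adjacent, apply this once. Otherwise apply it twice, using the segment between them. ∎

**Merging small jobs.** The *type* of job $j$ is the pair $(x_j,y_j)$. Let $P_t$ be the total length of the jobs of type $t=(x_t,y_t)$, and let $\eta=\gamma/\Gamma^2$. A job of type $t$ is *small* if its length is at most $\eta P_t$. Pack the small jobs of each type greedily into bundles of length at most $2\eta P_t$, so that at most one bundle is shorter than $\eta P_t$. Replace each bundle by a single job of the same type and total length. Now every type has at most $1/\eta+1$ jobs. Unpacking the bundles of a schedule increases neither cost.

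**Lemma 8.** *For every schedule $\pi$ of the unmerged jobs, the merged instance has a schedule $\pi'$ with $\bar w(\pi')\le(1+4\gamma)\bar w(\pi)$ and $\bar u(\pi')\le(1+4\gamma)\bar u(\pi)$.*

*Proof.* We may assume that $\pi$ is Pareto optimal. Scan $\pi$ and build $\pi'$ as follows. A job that is not small is appended to $\pi'$. At a small job of type $t$, append further bundles of type $t$ for as long as the total length of the appended bundles of this type stays at most that of its scanned small jobs.

Everything appended up to the step for job $j$ finishes by time $C_j^\pi$. So at any time, the total length of the uncompleted jobs of type $t$ is at most $2\eta P_t$ larger in $\pi'$ than in $\pi$. Both totals are zero from time $D_t$ on, where $D_t$ is the last completion time of type $t$ in $\pi$. Integrating over time gives

$$\bar w(\pi')-\bar w(\pi)\le2\eta\sum_tx_tP_tD_t .$$

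By Lemma 7, every job $i$ that $\pi$ completes by time $D_t$ satisfies $x_t\le\Gamma^2\min(x_i,x_t)$. Therefore

$$\sum_tx_tP_tD_t\le\Gamma^2\sum_{i,j}p_ip_j\min(x_i,x_j)\le2\Gamma^2\bar w(\pi).$$

This proves the bound for $\bar w$. The proof for $\bar u$ is the same, with $y$ in place of $x$. ∎

**Forming groups.** The *level* of job $j$ is $\lfloor\log_{\Gamma^2}x_j\rfloor$. Let $H=\Gamma/\gamma$. Given a shift $s\in\{0,\dots,H-1\}$, put the jobs of level $h$ into group $\lfloor(h+s)/H\rfloor$. A schedule is *grouped* if it runs the groups one after another, by decreasing index.

**Lemma 9.** *For every schedule $\pi$ of the merged instance, there are a shift and a grouped schedule $\pi'$ with $\bar w(\pi')\le\bar w(\pi)$ and $\bar u(\pi')\le(1+\gamma)\bar u(\pi)$.*

*Proof.* Assume that $\pi$ is Pareto optimal. Sort it by groups, keeping the order inside each group. A pair of jobs changes its order only if $j$ runs before $i$ in $\pi$ and $i$ belongs to a higher group. Then $x_j<x_i\le\Gamma^2x_j$, so the two levels are consecutive. Hence each pair changes its order for at most one shift.

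When it does, its contribution to the $\bar w$-cost decreases. Its contribution to the $\bar u$-cost changes from $p_ip_jy_i$ to $p_ip_jy_j$, which is at most $\Gamma p_ip_jy_i$ by (7). Summed over all $H$ shifts, the increase of the $\bar u$-cost is at most $\Gamma\bar u(\pi)$. So some shift has an increase of at most $\gamma\bar u(\pi)$. ∎

We try all shifts. Each cost of a grouped schedule is a fixed nonnegative amount, arising from pairs in different groups, plus the costs of the individual groups when started at time zero. We may therefore approximate the groups separately.

Consider a group with $N$ jobs and total length $P'$. Within it, each of the ratios $x_j$ and $y_j$ varies by a factor of at most $\Gamma^{2H+1}$. Thus the group contains $\mathrm{poly}(1/\gamma)$ types, and $N\le\mathrm{poly}(1/\gamma)$.

While treating the group, we raise every length below $\beta P'$ to $\beta P'$, where $\beta=\gamma/(N\Gamma^{2H+1})$, and keep the ratios unchanged. Any schedule of the group has $\bar w$-cost at least $x_{\min}P'^2/2$. This cost does not decrease, and it increases by at most

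$$x_{\max}\big((1+N\beta)^2-1\big)P'^2\le3N\beta\, x_{\max}P'^2 .$$

So it grows by a factor of at most $1+6\gamma$. The same holds for the $\bar u$-cost.

**Scheduling one group.** Given a sweep order of the group, say that a schedule has *width at most $K$* if, for every initial part $Z$ of that order, the jobs outside $Z$ form at most $K$ maximal segments of the schedule.

**Lemma 10.** *There is a bound $K=O(L+\sqrt{L/\varepsilon})$ with the following property. For every schedule $\pi$ of the group, there are a sweep order for $(\bar w,\bar u)$ and a schedule $\sigma$ of width at most $K$ such that $\bar w(\sigma)\le(1+\varepsilon/2)\bar w(\pi)$ and $\bar u(\sigma)\le\bar u(\pi)$.*

*Proof.* Assume that $\pi$ is Pareto optimal, and let $m_j=\min\{x_i:i\preceq_\pi j\}$. These values are non-increasing along $\pi$, and $m_j\le x_j\le\Gamma^2m_j$ by Lemma 7. Hence the sets

$$S_h=\{j:\Gamma^h\le m_j<\Gamma^{h+1}\}$$

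are segments that appear in order of decreasing $h$. Every $j\in S_h$ satisfies $\Gamma^h\le x_j<\Gamma^{h+3}$.

Apply Lemma 5 to each nonempty $S_h$, with weights $\bar w$, precision $\varepsilon/2$ and $R=\Gamma^3$. Each is cut into at most $K_0=O(L+\sqrt{L/\varepsilon})$ blocks. Lemma 6 yields a sweep order and a schedule $\sigma$ with the required costs.

Suppose that $i\in S_h$ precedes $j\in S_{h'}$ in this sweep order. Then $x_i+\lambda y_i\ge x_j+\lambda y_j$ for some $\lambda>0$, so (7) gives $x_j\le\Gamma x_i$. It follows that $h'\le h+3$.

Now let $Z$ be a nonempty initial part of the sweep order, and let $h$ be the least index for which $S_h$ meets $Z$. The segments with index above $h+3$ lie inside $Z$. Those with index below $h$ avoid $Z$, and together they form the end of $\sigma$. In each block of $S_h,\dots,S_{h+3}$, the jobs outside $Z$ are consecutive, because the block is sorted. So the width is at most $K=4K_0+1$. ∎

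For each sweep order, number the jobs of the group $1,\dots,N$ in that order and run the following dynamic program. A *pattern* at stage $j$ is a sequence consisting of the jobs $1,\dots,j$, in any order, and at most $K$ gap symbols $\diamond$. The initial pattern is a single gap. A move at stage $j$ replaces one gap by one of the four strings

$$j,\qquad {\diamond}\,j,\qquad j\,{\diamond},\qquad {\diamond}\,j\,{\diamond},$$

provided that at most $K$ gaps result. Every schedule of width at most $K$ is generated in this way. Its pattern at stage $j$ is obtained by contracting each maximal segment of jobs with numbers above $j$ to a gap.

Gaps have no length and no weight. The *vector* of a pattern lists its two costs and, for each gap, three totals: the length before the gap, the $\bar w$-weight after it, and the $\bar u$-weight after it. If $j$ is inserted at a gap with totals $(q,a,b)$, the two costs increase by

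$$\bar w_j(q+p_j)+p_ja\qquad\text{and}\qquad\bar u_j(q+p_j)+p_jb .$$

Each new gap total is an old one, possibly increased by $p_j$, $\bar w_j$ or $\bar u_j$. So every move acts on the vector by an affine map with nonnegative coefficients. We may therefore trim as in Lemma 12, using the number of gaps as the label, and lose a factor of at most $e^\gamma$.

All job lengths are at least $\beta P'$, their sum is at most $2P'$, and each ratio varies by a factor of at most $\Gamma^{2H+1}$. The nonzero values of any vector entry thus differ by a factor of at most $2^{\mathrm{poly}(1/\gamma)}$. They occupy $\mathrm{poly}(1/\gamma)$ trimming intervals. As there are at most $3K+2$ entries, only $(1/\gamma)^{O(K)}$ patterns survive each stage.

Collect the final patterns without gaps, over all sweep orders, and restore the true lengths. We obtain a list of $(1/\gamma)^{O(K)}$ schedules for the group. For every schedule of the group, some member of the list is within a factor $(1+\varepsilon/2)(1+O(\gamma))$ of its $\bar w$-cost and within a factor $1+O(\gamma)$ of its $\bar u$-cost.

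**Combining the groups.** We go through the at most $n$ groups, choose one member from each list, and record the two accumulated costs. Lemma 12 applies again, with a single label, and loses another factor $e^\gamma$. The vectors have two entries, each with $\mathrm{poly}(|I|,1/\gamma)$ bits, so $\mathrm{poly}(|I|,1/\gamma)$ states survive each stage.

Finally we unpack the bundles. By (5), (6) and Lemmas 8–10, for the correct $V$ and a suitable shift, one of the resulting schedules satisfies

$$w(\sigma)\le(1+\varepsilon/2)(1+O(\gamma))\,\mathrm{OPT},\qquad u(\sigma)\le(1+O(\gamma))\,U .$$

The hidden constants are absolute. For large enough $c_0$, these bounds are at most $(1+\varepsilon)\mathrm{OPT}$ and $(1+\delta)U$. Among all generated schedules of $u$-cost at most $(1+\delta)U$, we return one of least $w$-cost. The total running time is $(1/\gamma)^{O(K)}|I|^{O(1)}$, which completes the proof of the following theorem.

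**Theorem 4.** *For every feasible instance of CWSCT and all $0<\varepsilon,\delta\le1$, a schedule with $w$-cost at most $(1+\varepsilon)\mathrm{OPT}$ and $u$-cost at most $(1+\delta)U$ can be computed in time $2^{O(L^2+L^{3/2}/\sqrt\varepsilon)}|I|^{O(1)}$, where $L=\log(2/(\varepsilon\delta))$.*

*For $\delta=\varepsilon$ the time is $2^{O(\varepsilon^{-1/2}\log^{3/2}(2/\varepsilon))}|I|^{O(1)}$. For fixed $\varepsilon$ it is polynomial whenever $\delta\ge2^{-\sqrt{\log n}}$.*

## 6 A Word on Smith Orders and Trimming

Smith [15] showed that every Smith order for $v$ minimizes $v(\pi)$. This remains true if the machine starts at a later time, since the delay adds the same amount to the cost of every order. We need a parametric form of the rule.

**Lemma 11.** *One can compute in polynomial time a sequence of at most $n^2$ job orders, each a Smith order for $w+\lambda u$ for some $\lambda>0$, with the following properties. The first is a Smith order for $w$, and the last is a Smith order for $u$. Consecutive orders differ by one adjacent transposition and are Smith orders for a common $\lambda>0$.*

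*Proof.* Associate with job $j$ the line $\lambda\mapsto(w_j+\lambda u_j)/p_j$. Order the lines from top to bottom, breaking ties between identical lines by job number. As $\lambda$ runs through $(0,\infty)$, the order changes only at crossings. Before the first crossing it is a Smith order for $w$, and after the last it is one for $u$.

The orders just before and just after a crossing value $\lambda$ differ only within sets of jobs that are tied at $\lambda$. Connect them by a shortest sequence of adjacent transpositions. All these orders are Smith orders for $w+\lambda u$. Two distinct lines cross at most once, so there are at most $\binom n2$ transpositions in total. ∎

For trimming [9, 16], consider a process with $N$ stages whose states consist of a label and a nonnegative vector. The stage and the label determine the available moves. Each move determines the new label and transforms the vector by an affine map with nonnegative coefficients, including the constant terms.

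Call two states *close* if their labels agree and, in every coordinate, their entries are both zero or lie in the same interval $[(1+\gamma/N)^i,(1+\gamma/N)^{i+1})$ with $i\in\mathbb Z$. The trimmed process applies all moves to its current states and then keeps one state from each class of close states.

**Lemma 12.** *For every final state of the full process, the trimmed process has a final state with the same label whose vector is entrywise at most $e^\gamma$ times as large.*

*Proof.* We show by induction that this holds after stage $j$ with the factor $(1+\gamma/N)^j$. Applying the same move to a state and to its substitute preserves the factor, since all coefficients are nonnegative. Passing to a close state costs at most one further factor $1+\gamma/N$. Finally, $(1+\gamma/N)^N\le e^\gamma$. ∎
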